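# Trapping a Multicopter under Force Field Control with Slow, Blind Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A force field controller should avoid collisions and reach its waypoint from almost every initial position. This paper asks whether the second property survives when obstacles may turn but are blind (their paths are fixed in advance), slow, well separated and far from the waypoint. We study the saturated planar controller of Quan, Fu and Cai with a general nonincreasing radial repulsion. The answer depends on the steepness $\nu$ of the repulsion, its logarithmic rate of decrease at the distance where it balances the attraction. If $\nu\ge1$, two arbitrarily slow obstacles on periodic paths trap an open set of initial positions. The original barrier function has $\nu>8/5$ whenever its smoothing parameters are small. If $\nu<1$, sufficiently slow and distant obstacles trap only a null set, however many there are. For $\nu>1$, the critical speed at which $N\ge2$ obstacles trap a fraction $\beta$ of a start disc of fixed radius at distance $L\ge CN$ is $\nu^{-N}/\ln(L/\beta)$, in normalized units and up to a factor polynomial in $N$. One sufficiently slow obstacle traps only a null set. For some gains a faster one, still slower than the multicopter, traps an open set. In three dimensions the threshold is $\nu=2$.

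## I. Introduction

### A. Background

Quan, Fu and Cai [1] proposed a force field controller for a multicopter with a bounded velocity command. It avoids any slower obstacle. Their theorem on arrival from almost every initial position assumes in addition that the obstacle has constant velocity, which their Remark 2 treats as a convenience of the proof. They handle several separated obstacles of constant velocity by reduction to one obstacle.

Real traffic turns. An obstacle that watches the multicopter can try to block it, and [1, Remark 6] sets such obstacles aside. Between these two cases lies a natural question. *Can obstacles that never observe the multicopter prevent its arrival with positive probability? If so, how many are needed, and how fast must they be?*

One expects slow, separated obstacles to be harmless. The multicopter meets one at a time, and at each instant every unwanted equilibrium is a hyperbolic saddle. This expectation is false.

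### B. Existing Convergence Results

The closest work falls into three groups.

- **Static Obstacles**

Navigation functions give arrival from almost every position by making all unwanted critical points unstable [2], [3]. Unwanted equilibria and limit cycles of time-invariant safety filters are studied in [4].

- **Moving Obstacles**

Besides [1], there are global guarantees for specially designed reactive laws [5]. Narayanan, Moyalan and Vaidya [6] give almost-everywhere convergence among moving obstacles for a density-based feedback with suitably chosen gains, building on Rantzer's criterion [7]. These are sufficient conditions for particular feedbacks. We know of no earlier threshold for trapping by slow blind obstacles, or estimate of the speed it requires.

- **Passage near Saddles**

The power law for passage near a planar saddle is classical [8]. Periodically forced attracting heteroclinic cycles are studied in [9], and tangencies at dissipative saddles are known to produce sinks [10]. Du et al. [11] designed a function on which a chain of saddles delays gradient descent for an exponentially long, but finite, time. They also noted that a distant start narrows the initial set. Our constructions use these ideas. Open-loop stabilization is also familiar from sensorless juggling [12].

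### C. Proposed Trapping Mechanism

An obstacle can hold the multicopter near its saddle and push it slowly away from the waypoint. The lateral error grows exponentially, so the hold is temporary. Before losing the multicopter, the obstacle steps aside by a small distance $\eta$. The multicopter then leaves along a known ray, with an error of order at most $\eta^\nu$. A second obstacle waits on that ray. For small $\eta$, the gain in accuracy pays for the time the obstacles need to exchange roles.

### D. Contributions

All results assume that the obstacles stay separated and keep clear of the waypoint.

1. Theorem 1 shows that arbitrarily slow and distant traps exist exactly when $\nu\ge1$.
2. Theorem 2 determines the critical speed of $N\ge2$ obstacles up to a polynomial factor, for $\nu>1$ and a sufficiently distant start. Its lower bound covers all obstacle motions.
3. Theorem 3 shows that the constant-velocity assumption of [1] can be removed for one sufficiently slow obstacle. It cannot be removed for all gains and all obstacles slower than the multicopter.
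4. Theorem 4 gives the threshold in three dimensions.

## II. Problem Formulation

### A. Control Model

As in [1], the multicopter obeys $\dot{\mathbf p}=\mathbf v$, $\dot{\mathbf v}=-l(\mathbf v-\mathbf v_c)$ in $\mathbb R^2$. Its filtered position $x=\mathbf p+\mathbf v/l$ satisfies $\dot x=\mathbf v_c$. The filtered positions $\xi_1,\dots,\xi_N$ of the obstacles are defined in the same way. The waypoint is the origin. With $\operatorname{sat}(w)=w\min(1,v_m/\|w\|)$, the closed loop is

$$
\dot x=f(x,t)=\operatorname{sat}(G),\qquad 
G=-\operatorname{sat}(k_1x)+\sum_{i=1}^NF(\|x-\xi_i\|)\frac{x-\xi_i}{\|x-\xi_i\|}.\tag{1}
$$

Here $F=-V_o'$, where the barrier function $V_o$ vanishes for $r\ge r_a$. Let $R<r_a$ be the inflated safety distance, written $\gamma r_s+r_o$ in [1]. On $R(1+\epsilon_s)\le r\le r_a$, the barrier of [1] is

$$
V_o(r)=\frac{k_2(1-3\zeta^2+2\zeta^3)}{(1+\epsilon)r-R},\qquad \zeta=\frac{r-R}{r_a-R},\tag{2}
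$$

where $\epsilon,\epsilon_s>0$ are small smoothing parameters.

### B. Two Types of Areas

The *avoidance area* of obstacle $i$ is the closed disc of radius $r_a$ about $\xi_i$. The *home area* is the closed disc of radius $r_h=v_m/k_1$ about the origin. Outside all these areas, $x$ moves straight toward the origin at speed $v_m$.

### C. Blind Trapping Problem

**Assumption 1.** There are $0<r_0<r_*<r_a$ such that $F$ is Lipschitz and nonincreasing on $[r_0,\infty)$, zero on $[r_a,\infty)$, and smooth near $r_*$, with $F(r_*)=v_m$ and $F'(r_*)<0$.

**Assumption 2.** The paths $\xi_i(t)$ are Lipschitz and do not depend on the multicopter. They satisfy

$$
\|\dot\xi_i\|\le v_o<\bar v:=v_m\frac{F(r_0)-v_m}{F(r_0)+v_m},\qquad \|\xi_i-\xi_j\|\ge S\ \ (i\ne j),\qquad\|\xi_i\|\ge D,
$$

where $S>2r_a$ and $D>r_a+r_h$. Such a motion is called *admissible*.

**Assumption 3.** Initially $\|x-\xi_i\|\ge r_0$ for all $i$.

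At distance $r_0$ from an obstacle, the outward component of $f$ is at least $\bar v$. Hence $\|x-\xi_i\|\ge r_0$ for all time. Define the *steepness*

$$
\nu=-\frac{r_*F'(r_*)}{F(r_*)}.
$$

**Proposition 1.** For any $k_2,v_m>0$ and $0<R<r_a$, and all sufficiently small $\epsilon,\epsilon_s$, the barrier (2) satisfies Assumption 1 with $r_0>R$ and $\nu>8/5$.

*Proof.* See Appendix. □

The *trapped set* $\mathcal T$ consists of the points $x(0)$ that satisfy Assumption 3 and whose trajectories never enter the home area.

**Blind Trapping Problem.** Decide when an admissible motion can give $\mathcal T$ positive area. Further, let $B$ be a disc of fixed radius $b$ whose centre is at distance $L$ from the waypoint. Determine

$$
v^*(N,L,\beta)=\inf\{v_o:\ |\mathcal T\cap B|\ge\beta|B|\text{ for some admissible motion of }N\text{ obstacles}\}.
$$

**Remark 1.** In the home area $\dot x=-k_1x$, so entering it gives $\mathbf p\to0$. Conversely, $\mathbf p\to0$ gives $\mathbf v\to0$ because $\dot{\mathbf v}$ is bounded. Thus trapping is exactly failure to converge to the waypoint. Every admissible path $\xi$ is realized by the obstacle $\dot{\mathbf p}_o=l(\xi-\mathbf p_o)$, $\mathbf p_o(0)=\xi(0)$. This obstacle has speed at most $v_o$ and stays within $v_o/l$ of $\xi$.

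## III. Preliminaries

In proofs we choose units with $v_m=r_*=1$ and write $\mu=v_o$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the controller, $S$, $D$ and $b$. They never depend on $N,L,\beta,\mu$ or the motion. The constant $\mu_0\in(0,\bar v)$ is decreased finitely many times.

### A. Area Formula

Redefine $F(r)=F(r_0)r/r_0$ for $r<r_0$. This changes no trajectory of interest, and it makes $f$ globally Lipschitz in $x$ with a constant independent of $N$. For a bounded Lipschitz field, the flow $\Phi_t$ is bi-Lipschitz, and every Borel set $Z$ satisfies Liouville's formula [13]:

$$
|\Phi_t(Z)|=\int_ZJ_t\,dx_0,\qquad J_t(x_0)=\exp\int_0^t\operatorname{div}f(\Phi_\tau(x_0),\tau)\,d\tau.\tag{3}
$$

We use a bounded Borel version of $\operatorname{div}f$ that is classical wherever $f$ is smooth.

### B. Error Model

For an obstacle at $\xi$, put

$$
d=\|\xi\|,\qquad \mathbf e=\xi/d,\qquad q=\frac1{d+1},\qquad\kappa=1-q\in(\tfrac12,1).
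$$

Write $x=(d+1+s)\mathbf e+u\mathbf e^\perp$, $y=(s,u)$ and $|y|=\max(|s|,|u|)$. The line $u=0$ is the obstacle's *axis*. In the avoidance area, the components of $G$ are

$$
(G^s,G^u)=-\frac{(1+qs,\,qu)}{\|(1+qs,\,qu)\|}+F(\|(1+s,u)\|)\frac{(1+s,\,u)}{\|(1+s,\,u)\|}.\tag{4}
$$

Near $y=0$ this is smooth in $(q,y)$, including at $q=0$, and $G^u$ is odd in $u$. Therefore, uniformly in $d\ge D$,

$$
G^s=-\nu s+O(|y|^2),\qquad G^u=(\kappa+O(|y|))u,\qquad\operatorname{div}G=\kappa-\nu+O(|y|).\tag{5}
$$

The obstacle's *box* is $\{|y|\le a\}$. The constant $a>0$ is fixed small enough for the local estimates below, and in particular $f=G$ in the box. If $\omega$ is the angular velocity of $\mathbf e$, then in the box

$$
\dot s=G^s-\dot d+\omega u,\qquad\dot u=G^u-\omega(d+1+s),\qquad|\dot d|\le\mu,\quad|\omega|d\le\mu.\tag{6}
$$

For small $a$ and $\mu\le\mu_0$, the following properties hold.

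- Property (i). The field (6) points inward on the faces $|s|=a$. A trajectory therefore stays in the box as long as $|u|<a$.
- Property (ii). We have $G^u=\lambda u$ with $1/4\le\lambda\le2$. If the obstacle rests or moves radially for a time $T$, then $u$ is multiplied by a factor in $[1,e^{2T}]$.

### C. Lyapunov-Like Functions

Define

$$
V=\|x\|+\sum_iV_o(\|x-\xi_i\|),\qquad W_i=V-\|\xi_i\|-1-V_o(1).
$$

Outside the home area, $G=-\nabla V$. In the $i$th avoidance area $|W_i|\le C$, and in the $i$th box

$$
W_i=\tfrac12(\nu s^2-\kappa u^2)+O(|y|^3).\tag{7}
$$

Put $\delta=|y|$ inside an avoidance area, and $\delta=1$ elsewhere.

**Lemma 1.** Outside the home area, $\dot V$ and every $\dot W_i$ are at most $-c\delta^2+C\mu$ for almost every $t$.

**Lemma 2.** Let $\mu\le\mu_0$. Consider the trajectories that stay in a given obstacle's box throughout an interval $I$ of length $T$.

(i) Each satisfies $\int_I|y|\,dt\le C(1+\mu T)$.

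(ii) Their positions at the start of $I$ form a set of area at most $C\exp(-\int_I\kappa\,dt+C\mu T)$.

Fix a small $a_1<a/2$. A *visit* to an obstacle begins when $|y|\le a_1$ and no visit is in progress. It ends when $|y|$ next equals $a$.

**Lemma 3.** There are $a_1,h>0$ and $C_1\ge1$ such that, for $\mu\le\mu_0$, every trapped trajectory has the following properties.

(i) A visit to obstacle $i$ begins with $|W_i|\le h$. If it ends, it ends with $W_i\le-3h$.

(ii) The functions $V$ and $W_j$, for all $j$, decrease at rate at least $c$ outside visits. They increase at rate at most $C_1\mu$ during visits.

(iii) The total visiting time is infinite.

*Proof of Lemmas 1–3.* See Appendix. □

## IV. Trapping Analysis

### A. Obstacle Motion Design

Fix the spacing $\ell=\max\{S,D,4(r_a+r_h+1)\}$. The *entry point* of an obstacle at distance $d\ge\ell$ is $(d+\ell/2)\mathbf e$.

**Lemma 4.** Consider one resting obstacle at distance $d\ge\ell$. There are constants $w_0,T_0>0$ independent of $d$, and an *exit point* on the circle $\|x\|=d-\ell/2$, with the following properties.

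(i) Suppose a trajectory starts within $w_0$ of the entry point, with $u=u_0$. At time $T_0$ it is in the box, and $u_0$ has been multiplied by a factor in $[c,C]$.

(ii) Suppose a trajectory starts in the box with $0<u_0\le w_0$. It reaches the circle $\|x\|=d-\ell/2$ at time $\kappa^{-1}\ln(1/u_0)+O(1)$, within $Cu_0^{\nu/\kappa}$ of the exit point.

During these passages $\big|\|x\|-d\big|\le\ell/2+1$. Hence they are unaffected by obstacles whose distance from the origin differs from $d$ by at least $\ell$.

*Proof.* See Appendix. □

**Lemma 5.** Let $\nu\ge1$. There is a constant $C_*$ such that, for every $0<\mu\le\mu_0$, two obstacles have an admissible periodic motion of speed at most $\mu$ with the following properties.

(i) Both stay in $\ell\le\|\xi\|\le2\ell$. One, the *holder*, starts at radius $2\ell$. The other, the *catcher*, starts at radius $\ell$.

(ii) Every trajectory that starts in the holder's box with $|u|\le\eta:=e^{-C_*/\mu}$ stays in $\ell/2\le\|x\|\le5\ell/2$ forever.

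*Proof.* For large $C_*$, the number $\eta$ is as small as needed and $9\eta\le\mu$. The holder starts at polar angle $0$. Let $\phi$ be the polar angle of its exit point after Step 1 below. The catcher starts at angle $\phi$, so this exit point is the catcher's entry point.

- **Step 1. Release.** For one time unit, the holder moves on its circle with $\omega=-9\eta/(2\ell)$. By (6), $\dot u$ equals $\lambda u$ plus a term in $[9\eta,18\eta]$. The trajectory stays in the box and ends with
$$\eta\le(9-e^2)\eta\le u\le19e^2\eta.$$

- **Step 2. Catch.** Both obstacles rest. Let $\kappa$ be the holder's value, and put
$$\alpha=\nu/\kappa=\nu\left(1+\frac1{2\ell}\right)>1.$$
By Lemma 4(ii) and then 4(i), each trajectory is in the catcher's box after a time $\kappa^{-1}\ln(1/\eta)+O(1)$, with $|u|\le C\eta^\alpha$. End the step at a common time $\kappa^{-1}\ln(1/\eta)+C$, when all have arrived. Each has waited a bounded time, so Properties (i) and (ii) still give $|u|\le C\eta^\alpha$.

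- **Step 3. Exchange.** Make three moves at speed $\mu$. First, the holder follows its circle to angle $\phi+\pi$. Second, both obstacles move radially, the holder to radius $\ell$ and the catcher to radius $2\ell$. Third, the former holder follows its new circle to angle $0$. The obstacles remain at least $\ell$ apart, and the moves take at most $(3\pi+1)\ell/\mu<11\ell/\mu$. The catcher only rests or moves radially, so the trajectory stays in its box with
$$|u|\le C\eta^\alpha e^{22\ell/\mu}\le\eta,$$
provided $C_*$ is large.

The final configuration is the image of the initial one under the reflection that exchanges the angles $0$ and $\phi$, with the roles swapped. The set $\{|s|\le a,|u|\le\eta\}$ is symmetric about the axis. We can therefore repeat the reflected steps, after which both obstacles are back at their initial positions. Induction completes the proof. □

### B. Existence of Traps

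With Lemmas 1–5 established, the first part of the problem can be answered.

**Theorem 1.** Let Assumption 1 hold.

(i) If $\nu\ge1$, then for all $S$, $D$ and $v_o>0$ allowed by Assumption 2, some admissible periodic motion of two obstacles traps a nonempty open set.

(ii) If $\nu(1+r_*/D)<1$, there is $v_1>0$, independent of $N$, such that $|\mathcal T|=0$ for every admissible motion with $v_o\le v_1$.

Thus arbitrarily slow and distant traps of positive area exist if and only if $\nu\ge1$.

*Proof.* Part (i) follows from Lemma 5. Part (ii) is an area argument in the spirit of [7].

Put $2\gamma_0=D/(D+1)-\nu>0$. In a box, (5) gives $\operatorname{div}f\ge2\gamma_0-C\delta$. Outside the boxes, $\delta\ge a$ and the divergence is bounded. In both cases

$$\operatorname{div}f\ge\gamma_0-C\delta^2.$$

Along a trapped trajectory, Lemma 1 and $V\ge0$ give $\int_0^t\delta^2\,d\tau\le C(V(0)+\mu t)$. For small $\mu$, it follows that

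$$\ln J_t\ge\gamma_0t/2-CV(0).$$

If a bounded subset of $\mathcal T$ had positive area, then by (3) the area of its image would grow exponentially. But $\|f\|\le1$, so that image lies in a disc of radius $t+\text{const}$. Hence $|\mathcal T|=0$. □

**Remark 2.** By Proposition 1, the controller of [1] with small smoothing parameters falls under case (i) for every choice of gains. This does not contradict the constant-velocity statements of [1]. It shows that meeting one obstacle at a time does not reduce the general problem to the one-obstacle problem.

### C. Critical Obstacle Speed

The set trapped in Lemma 5 is thin. The main result shows how further obstacles enlarge it, and that no motion does essentially better.

**Theorem 2.** Let Assumption 1 hold with $\nu>1$, and fix $S,D,b$. There is a constant $C$ such that, for all $N\ge2$, $L\ge CNr_*$ and $0<\beta\le1$,

$$
N^{-C}\,\frac{\nu^{-N}}{\ln\big(L/(\beta r_*)\big)}\ \le\ \frac{v^*(N,L,\beta)}{v_m}\ \le\ N^{C}\,\frac{\nu^{-N}}{\ln\big(L/(\beta r_*)\big)}.\tag{8}
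$$

*Proof.* Let $L\ge C_0N$, with $C_0$ large.

**(i) Proof of the upper bound.** We place obstacle $j$ at radius $j\ell$. Obstacles $N,\dots,3$ rest forever and narrow the beam of trajectories. Obstacles $2$ and $1$ then perform the motion of Lemma 5.

Keep the points of $B$ whose direction is within $4\pi\beta b/L$ of the direction of its centre. They make up at least the fraction $\beta$ of $B$. Indeed, for $\beta\ge1/(2\pi)$ all of $B$ is kept. For smaller $\beta$, every ray within angle $\pi\beta b/L$ meets $B$ in a chord of length at least $b$, at distance at least $L/2$ from the origin.

The kept trajectories cross the circle of radius $(N+\frac12)\ell$ within $w_N=C_2N\beta/L$ of a point $P_N$. Their crossing times lie in an interval of length $2b$.

Suppose they cross the circle of radius $(j+\frac12)\ell$ within a small distance $w_j$ of a point $P_j$, where $j\ge3$. Place obstacle $j$ so that $P_j$ is near its entry point and has coordinate $u=2w_j$. Then all the trajectories have $w_j\le u\le3w_j$. Let $P_{j-1}$ be the exit point of this obstacle. By Lemma 4 and $\nu/\kappa\ge\nu$, they cross the next circle within

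$$w_{j-1}=C_3w_j^\nu$$

of $P_{j-1}$, where $C_3\ge1$. Each passage takes $\kappa^{-1}\ln(1/w_j)+O(1)$, so the spread of the crossing times grows by $O(1)$.

With $C_4=C_3^{1/(\nu-1)}$, the recursion reads $C_4w_{j-1}=(C_4w_j)^\nu$. For large $C_0$, all the $w_j$ are therefore small enough for Lemma 4, and

$$
w_2\le e^{-Y},\qquad Y=\nu^{N-2}\ln\frac{L}{C_2C_4N\beta}.
$$

Increasing $C_0$ makes $Y/N$ as large as we wish, uniformly in $N$.

Set $\mu=2C_*/Y\le\mu_0$. Rotate the initial configuration of Lemma 5 so that the holder's entry point is $P_2$. Keep the pair at rest until all the trajectories have reached the holder's box. Each waits at most $CN$, so at that moment

$$|u|\le Ce^{CN-Y}\le e^{-Y/2}=e^{-C_*/\mu}.$$

Now start the periodic motion. The whole motion is admissible, and Lemma 5 traps every kept trajectory. Thus $v^*\le2C_*/Y$. The upper bound follows from

$$\ln\frac L\beta\le\big(1+|\ln(C_2C_4N)|\big)\ln\frac L{C_2C_4N\beta}.$$

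**(ii) Proof of the lower bound.** Take any admissible motion with speed bound $\mu>0$ and $|\mathcal T\cap B|\ge\beta|B|$. Put

$$\Theta=h/(C_1\mu).$$

We may assume $\mu\le\mu_0$ and $\Theta\ge2$, since otherwise the bound holds with a large exponent $C$. Follow a trapped trajectory from $B$ until the time $t^*$ at which its total visiting time reaches $\Theta$. Let $I_1,\dots,I_K$ be its visits, with the last one cut at $t^*$.

**Step 1. No obstacle is visited twice.** On $[0,t^*]$, the total increase of $V$, and of each $W_i$, is at most $h$. After a visit to obstacle $i$ we therefore have $W_i\le-2h$, which excludes another visit. Using also $V\ge0$ and Lemma 3(ii), we obtain

$$K\le N,\qquad t^*\le C(L+\Theta).$$

Since $|W_i|\le C$ in the $i$th avoidance area, Lemma 3(ii) bounds by a constant the time spent there outside visits. The total over all avoidance areas is at most $CN$.

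Let $d_k$ be the least distance from the origin of the $k$th visited obstacle during $I_k$. This obstacle moves at most $\mu\Theta\le h$ during $I_k$. By Lemma 3(i), the quantity $V-1-V_o(1)$ is at most $d_k-2h$ at the end of $I_k$. It is at least $d_{k+1}-h$ at the start of $I_{k+1}$, and it decreases in between. Hence $d_{k+1}\le d_k-h$, so $d_k\ge D+(K-k)h$ and

$$
\prod_{k=1}^K(1+1/d_k)\le N^C.\tag{9}
$$

**Step 2. Earlier visits limit the compression of area.** Define

$$
A_k=\int_{I_k}\kappa\,dt,\qquad E_k=\sum_{j\le k}\int_{I_j}(\nu-\kappa)\,dt,\qquad E_0=0.
$$

Along the trajectory, $\operatorname{div}f-\frac d{dt}\ln\|x\|$ is bounded. It vanishes outside the avoidance areas, where both terms equal $-1/\|x\|$. By (5), Lemma 2(i) and $\mu\Theta\le h$, its integral over $I_j$ is $\int_{I_j}(\kappa-\nu)\,dt+O(1)$.

We also have $\|x(t)\|/\|x(0)\|\ge r_h/(L+b)$. Together with Step 1, this gives

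$$
\ln J_m\ge-E_{k-1}-\ln L-CN\tag{10}
$$

at every time $m\in I_k$ within one unit of the start of $I_k$.

**Step 3. A long visit requires compression.** Consider indices $i\le N$ and integers $0\le m\le C(L+\Theta)$ and $1\le n\le\Theta$. Let $Z_{imn}$ be the set of initial points whose trajectories stay in box $i$ during $[m,m+n]$ and satisfy

$$J_m\ge M\exp\Big(-\int_m^{m+n}\kappa_i\,dt\Big).$$

The right side does not depend on the initial point, because the obstacles are blind. By (3) and Lemma 2(ii), $|Z_{imn}|\le C/M$.

Choose $M=C'N(L+\Theta)\Theta/\beta$ with $C'$ large. The union of these sets then has area less than $\beta|B|$. Fix a trapped trajectory from $B$ that starts outside the union. We claim that it satisfies

$$
A_k\le E_{k-1}+\Lambda,\qquad\Lambda=C\big(N+\ln(L\Theta/\beta)\big).\tag{11}
$$

This is clear if $|I_k|<2$. Otherwise, let $[m,m+n]$ be the largest interval in $I_k$ with integer endpoints. Since the initial point is outside $Z_{imn}$, we have $A_k\le2+\ln M-\ln J_m$. Now (10) gives (11).

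**Step 4. Recursion.** On $I_k$ we have $1/\kappa\le1+1/d_k$. Therefore

$$E_k-E_{k-1}=\nu|I_k|-A_k\le\big(\nu(1+1/d_k)-1\big)A_k.$$

By (11), $E_k+\Lambda\le\nu(1+1/d_k)(E_{k-1}+\Lambda)$. Iterating and using (9) gives

$$(\nu-1)\Theta\le E_K\le N^C\nu^N\Lambda.$$

Thus $\Theta\le X(\ln(L/\beta)+\ln\Theta)$, where $X=N^C\nu^N$ with a larger $C$. Since $X\ln\Theta\le\Theta/2+X\ln(2X)$, we conclude that $\Theta\le N^{C}\nu^N\ln(L/\beta)$ after enlarging $C$ again. As $\mu=h/(C_1\Theta)$, this is the lower bound. □

**Remark 3.** Two special cases show the content of (8).

- Fix $N\ge2$ and a large $L$, and start uniformly in $B$. As $v_o\to0$, the supremum of the trapping probability lies between $e^{-Cv_m/v_o}$ and $e^{-cv_m/v_o}$. Here the constants depend on $N$ and $L$.
- Let $\beta=1$, and let $L\ge CNr_*$ grow at most polynomially in $N$. Then $(v^*/v_m)^{1/N}\to1/\nu$. About $\log_\nu(v_m/v_o)$ obstacles are necessary and sufficient to trap the whole disc, and only two of them need to move.

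### D. Result Extension to One Obstacle and to Three Dimensions

**(1) One Obstacle**

**Theorem 3.** Let $N=1$.

(i) Under Assumption 1, there is $v_1>0$ such that $|\mathcal T|=0$ for every admissible motion with $v_o\le v_1$.

(ii) Use the barrier (2). Suppose $\sqrt{k_2/v_m}\,/R$ and $r_a/\sqrt{k_2/v_m}$ are sufficiently large, and then $\epsilon,\epsilon_s$ are sufficiently small. There are $r_0>R$ and $v_o<v_m$ such that, for every $D$, some admissible periodic motion traps a nonempty open set.

*Proof.* (i) After a visit ends, $W_1\le-3h$ and $W_1$ decreases, so no second visit can begin. By Lemma 3(iii), a trapped trajectory therefore stays in the box from some integer time $m$ onward. For small $\mu$, Lemma 2(ii) with $T\to\infty$ shows that the positions at time $m$ of such trajectories form a null set. Its preimage under $\Phi_m$ is null. Take the union over $m$.

(ii) We turn the unstable direction of the saddle into its stable direction. This is the tangency mechanism of [10].

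In the stated limit, formula (13) of the Appendix shows that the normalized $F$ tends to $r^{-2}$ in $C^1$ on compact subsets of $(0,\infty)$. It suffices to treat smooth $F$ with $F(1)=1$ that are close to $r^{-2}$ on a large compact interval.

**Step 1. Prescribing the relative position.** Let $\mathcal R_\varphi$ denote rotation through $\varphi$, and put

$$g(w)=-\mathbf e_1+F(\|w\|)\,w/\|w\|.$$

Given a path $w(t)$ with $\|g(w)\|<1$, solve $\dot\rho=g_1(w)$ and $\dot\varphi=g_2(w)/\rho$, with $\varphi(0)=0$ and $\rho(0)$ large. Set $x=\rho\mathcal R_\varphi\mathbf e_1$ and $\xi=x-\mathcal R_\varphi w$. Then $x$ solves (1) for this obstacle path.

We now regard $\xi(t)$ as fixed. Its speed, and the variational equation along $x$ in the rotating frame, are

$$
\|\dot\xi\|=\|g(w)-\dot w\|+O(1/\rho),\qquad\dot\Delta=\big(Dg(w)+O(1/\rho)\big)\Delta.\tag{12}
$$

When $w$ is on the positive first axis, the exact matrix in (12) is diagonal by symmetry. At $w=\mathbf e_1$ it is $\operatorname{diag}(-\nu,\kappa)$.

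**Step 2. A loop that produces a tangency.** First take $F=r^{-2}$ and omit the $O(1/\rho)$ terms. In polar coordinates $(r,\theta)$ for $w$, the condition $\|g\|<1$ reads $r^{-2}<2\cos\theta$. Let $\chi$ be the continuously followed angle from $(-\sin\theta,\cos\theta)$ to $\Delta$. The radial and tangential eigenvalues of $Dg$ are $-2r^{-3}$ and $r^{-3}$, so

$$\dot\chi=-\tfrac32r^{-3}\sin2\chi-\dot\theta.$$

Consider the following loop. Go from $\mathbf e_1$ along the axis and a circular arc about the origin to $(200,-400)$. Follow the segment to $(100,400)$. Return along such an arc and the axis. With both arcs in the right half-plane, $\|g\|<1$ on the whole loop.

Traverse everything except the segment so slowly that $\|g-\dot w\|<1$ and $|\dot\theta|<\frac32r^{-3}\sin20^\circ$. During such slow motion, both $[-10^\circ,10^\circ]$ and $[-190^\circ,-100^\circ]$ are forward invariant for $\chi$.

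On the segment use $\dot w=\sigma(-1,8)$ with $\sigma_0\le\sigma\le1/65$, where $\sigma_0>0$ is slow in the same sense. For $\sigma=1/65$,

$$\|g-\dot w\|\le\sqrt{64/65}+10^{-4}<1.$$

By convexity and compactness, $\|g-\dot w\|<\mu$ on the whole family of loops, for some $\mu<1$.

Let $Q(\sigma)$ be the transition matrix of the loop. Start with $\Delta=\mathbf e_2$, so $\chi=0$.

- For $\sigma=\sigma_0$, we have $|\chi|\le10^\circ$ throughout. Hence $Q_{22}>0$.
- For $\sigma=1/65$, the segment takes time $6500$ and has $r\ge100$. The first term of $\dot\chi$ contributes less than $1^\circ$ there, while $\theta$ increases by $\arctan2+\arctan4\in(139^\circ,140^\circ)$. Thus $\chi$ enters $[-190^\circ,-100^\circ]$ and stays there. Hence $Q_{22}<0$.

Choose $r_0$ so small that $\bar v>\mu$ for $F=r^{-2}$. All these strict inequalities persist in the exact system (12) for nearby $F$ and large $\rho(0)$. A large $\rho(0)$ also gives the clearance $D$. By continuity, some $\sigma$ gives $Q_{22}=0$ in the exact system.

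**Step 3. Closing the orbit.** On the axis, $\dot\rho=F(r)-1$ takes both signs near $r=1$. A small, slow excursion of $w$ along the axis, of suitable size and duration, therefore restores $\rho$ to $\rho(0)$. Its transition matrix is diagonal, say $\operatorname{diag}(m_1,m_2)$. Then rest at $w=\mathbf e_1$ for a time $T$.

At the final time $T_h$, both $x$ and $\xi$ are the images of their initial values under the reflection $\Sigma=\mathcal R_{\varphi(T_h)}\operatorname{diag}(1,-1)$. Extend the path by $\xi(t+T_h)=\Sigma\xi(t)$. It is periodic, with period map $(\Sigma\Phi_{T_h})^2$. The map $\Sigma\Phi_{T_h}$ fixes $x(0)$, and its derivative there is

$$\operatorname{diag}(m_1e^{-\nu T},\,-m_2e^{\kappa T})\,Q.$$

Because $Q_{22}=0$, the trace is $m_1e^{-\nu T}Q_{11}$. The determinant is a constant times $e^{(\kappa-\nu)T}$, where $\kappa<1$ and $\nu$ is close to $2$. Both tend to zero as $T\to\infty$. For large $T$ the orbit is asymptotically stable, and a neighbourhood of $x(0)$ is trapped. □

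**(2) Three Dimensions**

**Theorem 4.** Consider (1) in $\mathbb R^3$ under Assumption 1.

(i) If $\nu\ge2$, then for all $S$, $D$ and $v_o>0$ allowed by Assumption 2, some bounded admissible motion of two obstacles traps a nonempty open set.

(ii) If $\nu(1+r_*/D)<2$, then $\mathcal T$ is null for every admissible motion with sufficiently small $v_o$, uniformly in $N$.

*Proof.* Now $u=(u_1,u_2)$, and the box is $\max(|s|,\|u\|)\le a$. Lemma 1 holds by axial symmetry, and the divergence in a box is $2\kappa-\nu+O(|y|)$. The proof of Theorem 1(ii) therefore gives (ii).

For (i), note that if an obstacle rests or moves radially, each half-plane bounded by its axis carries the planar dynamics. Lemma 4 applies in each such half-plane. Entering the box, waiting in it and radial transport only multiply $u$ by a scalar.

Fix $\mu\le\min(v_o,\mu_0)$ and follow the proof of Lemma 5, with $\eta$ to be chosen. Now $\alpha>2$. Choose $\vartheta\in(2,\alpha)$, and start with $|u_1|\le\eta$ and $|u_2|\le\eta^\vartheta$.

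Perform the release in the plane $\Pi=\{u_2=0\}$. Afterwards $\eta\le u_1\le C\eta$ and $|u_2|\le C\eta^\vartheta$. The half-plane of the trajectory thus makes an angle $O(\eta^{\vartheta-1})$ with $\{u_2=0,\ u_1>0\}$. The exit points of these two half-planes differ by $O(\eta^{\vartheta-1})$ normal to $\Pi$, and by $O(\eta^{2\vartheta-2})$ within $\Pi$.

For the catcher, take the coordinate $u_1'$ normal to $\Pi$ and $u_2'$ within $\Pi$. After the exchange,

$$
|u_1'|\le Ce^{22\ell/\mu}\eta^{\vartheta-1}\le\eta,\qquad|u_2'|\le Ce^{22\ell/\mu}(\eta^\alpha+\eta^{2\vartheta-2})\le\eta^\vartheta,
$$

provided $\eta$ is small. In the last move of the exchange, send the former holder along the sphere of radius $\ell$ to the position required for the next catch. This path has length at most $\pi\ell$. The new configuration is an orthogonal image of the old one, so the procedure repeats forever. □

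**Remark 4.** In both dimensions, the threshold is the steepness of a harmonic repulsive potential: $F\propto1/r$ in the plane and $F\propto1/r^2$ in space.

## V. Numerical Example

The following values come from the formulas above and involve no simulation. Take $v_m=5$ m/s, $R=16$ m, $r_a=20$ m and $k_2=16$ m³/s, and let $\epsilon,\epsilon_s\to0$. Formula (13) gives $r_*=18$ m, $F'(r_*)=-5\ \mathrm s^{-1}$ and $\nu=18$. The critical speed in (8) then decays like $18^{-N}$, up to the stated factors.

Now modify $F$ near $18$ m, keeping Assumption 1 and the value $F(r_*)=v_m$, so that $F'(r_*)=-0.2\ \mathrm s^{-1}$. Then $\nu=0.72$, and Theorem 1(ii) applies when $D\ge50$ m. The safety bound $\bar v$ is unchanged, since it depends on $F$ only through $F(r_0)$. This local change excludes all sufficiently slow traps of positive area.

## VI. Conclusions

For the planar controller (1), slow and separated blind obstacles can destroy almost-sure arrival, although every unwanted equilibrium is a saddle at every instant. Arbitrarily slow and distant traps exist exactly when $\nu\ge1$, and two is the least number of obstacles they need. For $\nu>1$, the critical speed is given by (8).

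Three matters remain open. The polynomial factor in (8) is not determined. For one obstacle, the speeds and gains between the two parts of Theorem 3 are not classified. Finally, the model is noise-free and the slow traps rely on exponentially small offsets, so the results do not describe trapping under persistent disturbances.

## VII. Appendix

### A. Proof of Proposition 1

For $\epsilon=0$, differentiating (2) gives

$$
F=\frac{k_2}{(r_a-R)^2}\big(\zeta^{-2}+3-4\zeta\big),\qquad-\frac{rF'}F=\frac r{r-R}\cdot\frac{2+4\zeta^3}{1+3\zeta^2-4\zeta^3}.\tag{13}
$$

On $(R,r_a]$ we have $F'<0$, and $F$ decreases from $+\infty$ to $0$. Hence $r_*$ exists. Since $3\zeta^2-4\zeta^3\le1/4$ on $[0,1]$, we obtain $\nu>8/5$.

Fix any $r_0\in(R,r_*)$. For small $\epsilon,\epsilon_s$, formula (2) holds on $[r_0,r_a]$, the resulting $F$ is $C^1$-close to (13) there, and $F(r_a)=0$. The strict inequalities persist. □

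### B. Proof of Lemma 1

Consider (4) on the compact set $0\le q\le1/(D+1)$, $r_0\le\|(1+s,u)\|\le r_a$. Its first denominator is at least $1-q(1+r_a)>0$.

At a zero of (4) we have $F=1$, so $n=(1+s,u)$ is a unit vector. Moreover, $(1-q)(1,0)+qn$ is a positive multiple of $n$. Since $q<1/2$, this forces $n=(1,0)$. Thus $y=0$ is the only zero, and by (5) it is uniformly nondegenerate. Compactness gives $\|G\|\ge c\delta$. Outside the avoidance areas and the home area, $\|G\|=1=\delta$.

At most one obstacle acts at a time. Hence

$$
\dot V\le-G^{\mathsf T}f+F(r_0)\mu\le-\frac{\|G\|^2}{1+F(r_0)}+F(r_0)\mu,
$$

and $\dot W_i\le\dot V+\mu$. □

### C. Proof of Lemma 2

(i) By (5) and (6), for almost every $t$,

$$\frac d{dt}(|u|-|s|)\ge\kappa|u|+\nu|s|-C|y|^2-C\mu\ge c|y|-C\mu.$$

Integrate over $I$.

(ii) Let $y$ and $y'$ be two distinct trajectories that stay in the box and have the same initial $s$. Their difference $\Delta=(\Delta s,\Delta u)$ satisfies

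$$\dot\Delta=\big(\operatorname{diag}(-\nu,\kappa)+\mathcal E\big)\Delta,\qquad|\mathcal E|\le C(|y|+|y'|+\mu),$$

in the operator norm induced by $|\cdot|$.

For small $a$ and $\mu_0$, $|\Delta u|$ increases and $|\Delta s|$ decreases near the boundary of the cone $|\Delta s|\le|\Delta u|$. The cone is therefore invariant. Inside it, $\frac d{dt}\ln|\Delta u|\ge\kappa-|\mathcal E|$.

At the end of $I$ we have $|\Delta u|\le2a$. By (i), the initial value of $|\Delta u|$ is at most $C\exp(-\int_I\kappa\,dt+C\mu T)$. This bounds the length of each section $s=\text{const}$ of the closed set in question. Fubini's theorem gives the area bound. □

### D. Proof of Lemma 3

Once $a_1$ is chosen, take $\mu_0$ so small that the bound in Lemma 1 is at most $-c\delta^2/2$ wherever $\delta\ge a_1$. Together with Lemma 1, this proves (ii).

In a finite visit, $W_i$ decreases after the last time at which $|y|\le a_1$. The final crossing from $|y|=a/2$ to $|y|=a$ takes time at least $ca$, because $\dot y$ is bounded. During this crossing $W_i$ falls by at least a constant $4h>0$ that is independent of $a_1$. By (7), we can choose $a_1$ so that $|W_i|\le h$ when $|y|\le a_1$. This proves (i).

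If the total visiting time were finite, (ii) would give $V\to-\infty$. Since $V\ge0$, this proves (iii). □

### E. Proof of Lemma 4

(i) On the axis, $\dot s=F(1+s)-1<0$ for $s>0$. This equation does not involve $d$. The trajectory from the entry point therefore reaches $s=a/2$ at a time $T_0$ independent of $d$. By Gronwall's inequality, nearby trajectories are in the box at that time. Reflection symmetry and the Lipschitz bound give $|\dot u|\le C|u|$, which bounds the factor in both directions.

(ii) By Properties (i) and (ii), the trajectory leaves the box through $u=a$, at some time $T$. Lemma 2(i) with $\mu=0$ gives $\int_0^T|y|\,dt\le C$. Integrating the second relation in (5) yields

$$T=\kappa^{-1}\ln(1/u_0)+O(1).$$

We use the unstable manifold theorem with parameters: the local unstable manifold of a hyperbolic equilibrium in a smooth family of fields is a smooth graph over the unstable eigenspace, tangent to it and smooth in the parameter [8]. Here $q$ ranges over a compact interval. For small $a$, the manifold is therefore a graph $s=H(u)$ over $|u|\le a$, with $|H|\le Cu^2$ and $|H'|\le C|u|$ uniformly in $d$.

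Put $z=s-H(u)$. The function $\dot z=G^s-H'G^u$ vanishes on the graph, and its derivative in $s$ is $-\nu+O(|y|)$. Thus $\dot z=(-\nu+O(|y|))z$, and

$$|z(T)|\le Ce^{-\nu T}\le Cu_0^{\nu/\kappa}.$$

Now consider the reference trajectory that starts at $(H(a),a)$. By (7), it starts with $W\le-a^2/8$, and $W$ does not increase. Hence $\delta\ge c$ along it, and Lemma 1 gives $\dot W\le-c$. Since $\|x\|\le W+d+C$, it reaches the circle $\|x\|=d-r_a-1$ within a bounded time.

By Gronwall's inequality, the given trajectory is within $Cu_0^{\nu/\kappa}<1$ of the reference trajectory after the same additional time. Both then fly radially at unit speed to the circle $\|x\|=d-\ell/2$. Radial projection onto this smaller circle does not increase distances. Define the exit point as the point where the reference trajectory meets it.

Finally, $\|x\|$ decreases outside the avoidance area and stays within $r_a$ of $d$ inside it. For $w_0\le1$, both passages therefore remain in the stated ring. □
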